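# At Most Five Neurons Lag Behind: The Shape of Convergence in Over-parameterized Shallow ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the redundant neurons of a shallow ReLU network merge as gradient flow converges to a global minimum, in the teacher-student setting with Gaussian inputs. Redundancy is known to slow the decay of the loss to order $t^{-3}$. We prove that at most five student neurons per teacher neuron are responsible for this. Suppose that both layers are trained and that $m\ge2$ neurons converge to one teacher direction in dimension $d>m$. Then, outside a null set of initializations, between two and five of them lag at an angle of order $1/t$, and all the others are at angle $o(1/t)$. After rescaling, the lagging neurons are the centers of mutually tangent spheres. When only the hidden layer is trained, the same picture holds up to an arbitrarily small error near the balanced global minimum, for every $m$ once $d\ge17$. There the lagging neurons form a regular simplex, which determines the leading constant of the loss.

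## 1 Introduction

A student network that is wider than its teacher can fit it by letting several neurons share the work of one. We study this in the standard model

$$F(w)=\frac12\,\mathbb E_{x\sim\mathcal N(0,I_d)}\Big[\Big(\sum_{i=1}^n[w_i^\top x]_+-\sum_{l=1}^k[v_l^\top x]_+\Big)^2\Big].\tag{1}$$

Safran, Yehudai and Shamir [12] showed that sharing changes the geometry around the global minima. For $n>k$, local convexity, one-point strong convexity and the Polyak-Łojasiewicz condition all fail. They also showed that one-point strong convexity survives in most directions. The exceptions are the directions in which the displacements of the neurons sharing a teacher neuron sum to zero.

These exceptional directions form a large space. If $m$ neurons share a teacher neuron, any centered arrangement of $m$ points in $\mathbb R^{d-1}$ gives one. The negative curvature found in [12] pushes coinciding neurons apart, so one might expect all $m$ neurons to spread evenly around the teacher. This raises the following question:

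> *When many neurons converge to the same teacher neuron, what arrangement do they take, and how many of them actually slow the convergence down?*

The even arrangement turns out to be unstable as soon as $m\ge6$. We prove the following:

- Along every trajectory that converges to a minimum of this kind, the angular displacements multiplied by $t$ have a limit. For almost every initialization, this limit is a second-order critical point of an explicit cubic energy (Thm. 1).
- When both layers are trained and $d>m$, at most five of the $m$ limits are nonzero, however unevenly the neurons divide the teacher's norm. They are the centers of mutually tangent spheres, and five is attained (Thm. 2).
- For plain gradient flow on Eq. (1), near the balanced minimum studied in [12], the limit is close to a regular simplex with at most five vertices, with all other neurons at its center (Thm. 3).
- For one teacher neuron and small Gaussian initialization, $\lim n^2t^3F$ is, with high probability, close to one of four explicit constants (Thm. 4).

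Sec. 2 fixes the setting, Sec. 3 establishes the limit, and Sec. 4 determines its shape. The proofs are in the appendices.

### 1.1 Related Work

**Convergence rates.** Zhou, Ge and Jin [14] proved local convergence for a variant of Eq. (1), and observed that the loss can be cubic in the angles. The closest result to ours is due to Xu and Du [13]. For $k=1$ and small random initialization, they prove an $O(n^4/t^3)$ upper bound on the loss and an $\Omega(t^{-3})$ lower bound. The lower bound comes from showing that the sum of the pairwise transverse distances between neurons is $\Omega(1/t)$. Zhu, Liu and Cevher [15] give an $O(t^{-3})$ bound for several teacher neurons. Davis, Drusvyatskiy and Jiang [3] use the separation into fast and slow directions to design faster step sizes. We do not claim the exponent $3$ as new. To our knowledge, the limiting arrangement, the number of slow neurons and the leading constant have not been determined before.

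**Degenerate gradient flows.** The idea that slow convergence follows critical points of the leading homogeneous term is classical; see Adams and Simon [1] and the proof of Thom's gradient conjecture [5]. Avoidance of strict saddles is also a standard principle [7]. Our objective is not three times differentiable and our saddles appear only after rescaling, so we give direct proofs.

**Point configurations.** The critical points of our energy are analogous to central configurations in celestial mechanics, with the teacher acting as a negative mass. From that field we borrow the use of squared distances as coordinates and the test of lifting a configuration into an unused dimension [2, 9]. The tangent spheres we find are those of the Descartes-Soddy-Gosset theorem [6]. Regular simplices also minimize certain attractive-repulsive energies [8], but there the number of vertices grows with the dimension.

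## 2 Preliminaries

**Notation.** We write $\bar w=w/\|w\|$ and $[n]=\{1,\dots,n\}$. "Almost every" refers to Lebesgue measure on the initial point $w(0)$.

**Setting.** Throughout, $d\ge2$ and the $v_l$ are unit vectors with $v_l\ne\pm v_{l'}$ for $l\ne l'$. They need not be orthogonal.

**Definition 1.** A *split minimum* is given by a partition of $[n]$ into *clusters* $I_1,\dots,I_k$ and by *masses* $a_i>0$ with $\sum_{i\in I_l}a_i=1$. It is the point with $w_i=a_iv_l$ for $i\in I_l$. It is *balanced* if all clusters have the same size $m$ and all masses equal $1/m$.

For orthonormal teachers, the split minima are exactly the global minima with no zero neuron [12, Thm. 1].

On the set where all $w_i\neq0$, we consider the two flows

$$\dot w_i=-\|w_i\|^\gamma\,(I+\gamma\,\bar w_i\bar w_i^\top)\,\nabla_{w_i}F,\qquad\gamma\in\{0,1\}.\tag{2}$$

The case $\gamma=0$ is plain gradient flow on Eq. (1). The case $\gamma=1$ is gradient flow on both layers of $x\mapsto\sum_io_i[h_i^\top x]_+$, with the usual initialization $o_i=\|h_i\|$. Indeed, that flow conserves $o_i^2-\|h_i\|^2$, so $w_i=o_ih_i$ obeys Eq. (2).

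**Basic properties of the objective.** If $\theta$ is the angle between $w$ and $w'$, then (see [11])

$$f(w,w'):=\mathbb E\big[[w^\top x]_+[w'^\top x]_+\big]=\tfrac12w^\top w'+\tfrac1{2\pi}\|w\|\|w'\|(\sin\theta-\theta\cos\theta).\tag{3}$$

The objective is $C^2$ wherever all $w_i\ne0$ [12, Lemma 1]; the proof there does not use orthogonality. Hence Eq. (2) is a $C^1$ vector field.

## 3 Existence of the Limit Profile

**Definition 2.** Suppose $w(t)$ converges to a split minimum. Its *profile* consists of the vectors

$$y_i=\lim_{t\to\infty}\frac t{2\pi}\big(\bar w_i(t)-v_l\big)\in v_l^\perp,\qquad i\in I_l,$$

if these limits exist. Neuron $i$ is *slow* if $y_i\ne0$.

Consider one cluster with masses $a$. Call a configuration of points $y_i\in\mathbb R^{d-1}$ *centered* if $\sum_ia_iy_i=0$. On centered configurations define

$$E_a(y)=\frac16\sum_{i,j}a_ia_j\big(\|y_i-y_j\|^3-\|y_i\|^3-\|y_j\|^3\big),\qquad W_a(y)=E_a(y)-\frac12\sum_ia_i^{2-\gamma}\|y_i\|^2 .$$

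We call a critical point *stable* if its Hessian is positive semidefinite.

**Theorem 1.** *Let $\gamma\in\{0,1\}$.*

1. *A trajectory that starts sufficiently close to a split minimum converges to a split minimum with the same clusters. The distance between the two minima tends to zero with the initial distance.*
2. *Every trajectory that converges to a split minimum with masses $a$ has a profile. On each cluster, the profile is centered and is a critical point of $W_a$. Moreover,*
$$\sum_{i\in I_l}w_i(t)-v_l=O(t^{-2}),\qquad\lim_{t\to\infty}t^3F(w(t))=\frac{4\pi^2}3\sum_{i=1}^na_i^{2-\gamma}\|y_i\|^2.$$
3. *Outside a null set of initializations, the profile of every such trajectory is stable on every cluster.*

The configuration $y=0$ is unstable for a cluster with at least two neurons. So, almost always, the displacement of such a cluster has order exactly $1/t$, while the sum of its neurons' displacements is $O(t^{-2})$. The exceptional directions of [12, Thm. 6] are therefore the ones along which gradient flow arrives.

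The proof is in Appendix A. The idea is that, in the time variable $\log t$, the rescaled displacements follow the gradient flow of $W_a$ up to an exponentially small error.

## 4 The Shape of the Limit Profile

It remains to classify the stable configurations. A regular simplex with $p$ vertices and circumradius $1$ has edge length $s_p$, and we set

$$s_p=\sqrt{\frac{2p}{p-1}},\qquad R_p=\frac1{p(s_p-1)},\qquad C_p=\frac{4\pi^2}3\,pR_p^2.$$

A *$p$-simplex configuration of radius $R$* has $p$ points at the vertices of a regular simplex of circumradius $R$ centered at the origin, and all other points at the origin.

**Proposition 1.** *Let $m\ge2$ and $\lambda>0$, and let $a_1,\dots,a_m>0$ sum to $1$. On centered configurations let $W=E_a-\frac\lambda2\sum_ia_i\|y_i\|^2$. Let $y$ be a stable critical point of $W$ with $p$ nonzero points.*

1. *If $y$ does not span $\mathbb R^{d-1}$, then $2\le p\le5$ and the nonzero points are affinely independent. There is $c\ge0$, smaller than each of their norms, such that any two of them satisfy*
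$$\|y_i-y_j\|=\|y_i\|+\|y_j\|-c.\tag{4}$$
*If in addition the masses are equal, $y$ is a $p$-simplex configuration of radius $\lambda mR_p$.*
2. *If the masses are equal, then $p\le16$ in every dimension.*
3. *Conversely, for equal masses and $p\in\{3,4,5\}$, every $p$-simplex configuration of radius $\lambda mR_p$ is a local minimum of $W$, strict up to orthogonal transformations.*

The proof is in Appendix B. Stability against lifting a single point into an unused dimension already forces Eq. (4). Stability within the span then excludes six or more points.

The proposition applies to $W_a$ in two cases: for $\gamma=1$ with arbitrary masses ($\lambda=1$), and for $\gamma=0$ with equal masses ($\lambda=1/m$). The resulting theorems are proved in Appendix C.

### 4.1 Training Both Layers

**Theorem 2.** *Let $\gamma=1$. For almost every initialization whose trajectory converges to a split minimum, every cluster of size $2\le m<d$ has at least two and at most five slow neurons. Their profile vectors are affinely independent and satisfy Eq. (4).*

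*If $n=mk$ and $m<d$, then for each $p\in\{3,4,5\}$ with $p\le m$ there is a nonempty open set of initializations on which, almost everywhere, every cluster has exactly $p$ slow neurons.*

Eq. (4) says that the spheres of radius $\|y_i\|-c/2$ around the slow neurons all touch one another. They also all touch the sphere of radius $c/2$ around the teacher. Thus, at scale $1/t$, a cluster occupies at most four of the $m-1$ dimensions it could span.

### 4.2 Training the Hidden Layer

**Theorem 3.** *Let $\gamma=0$, $n=mk$ with $m\ge2$, and $d>\min\{m,16\}$. For every $\eta>0$, a balanced minimum has a neighborhood $\mathcal U$ with the following property. For almost every initialization in $\mathcal U$ there are $p_1,\dots,p_k\in\{2,3,4,5\}$ such that the profile of cluster $l$ is within $\eta$ of a $p_l$-simplex configuration of radius $R_{p_l}$, and*

$$\Big|\lim_{t\to\infty}m^2t^3F(w(t))-\sum_{l=1}^kC_{p_l}\Big|\le\eta.$$

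*Every choice of $p_l\in\{3,4,5\}$ with $p_l\le m$ occurs on a nonempty open subset of $\mathcal U$.*

**Example 1.** The four shapes are listed below. Neither the angles nor the constants depend on $m$, on $d$, or on the teacher.

| $p$ | Shape | $t\times$ angle to the teacher, $2\pi R_p$ | $C_p$ |
|---|---|---|---|
| 2 | segment | 3.142 | 6.580 |
| 3 | triangle | 2.861 | 8.185 |
| 4 | tetrahedron | 2.482 | 8.211 |
| 5 | four-dimensional simplex | 2.162 | 7.793 |

### 4.3 Random Initialization

For one teacher neuron, small initialization leads to the balanced minimum, so Thm. 3 yields a global statement.

**Theorem 4.** *Let $\gamma=0$, $k=1$, $n\ge2$, $d>\min\{n,16\}$ and $\eta>0$. Draw $w_i(0)\sim\mathcal N(0,\sigma^2I)$ independently. With probability tending to $1$ as $\sigma\to0$, there is $p\in\{2,3,4,5\}$ such that the profile is within $\eta$ of a $p$-simplex configuration of radius $R_p$, and*

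$$\Big|\lim_{t\to\infty}n^2t^3F(w(t))-C_p\Big|\le\eta.$$

**Remark 1.** Our results are asymptotic in $t$, and we do not estimate when the limiting shape becomes visible. For $\gamma=0$ and masses far from equal, Thm. 1 applies but we have not classified the stable profiles. We also leave open whether $p=2$ occurs with positive probability when $m\ge3$.

# Appendices

## A Proofs from Sec. 3

We work near a fixed split minimum. The positive constants $C,\kappa$, and those in $O(\cdot)$, are uniform on a neighborhood of it.

### A.1 A Normal Form

For $i\in I_l$ write

$$w_i=a_iv_l+g_i+\frac{a_i^\gamma}{\sum_{j\in I_l}a_j^\gamma}\,u_l,\qquad\sum_{i\in I_l}a_i=1,\quad g_i\perp v_l,\quad\sum_{i\in I_l}g_i=0.$$

Thus $u_l=\sum_{i\in I_l}w_i-v_l$, and the split minima are the points with $u=g=0$. The differential of $(a,u,g)\mapsto w$ is invertible there, so these are local analytic coordinates.

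Set $\varrho=\|(u,g)\|$ and $\varepsilon=\|u\|+\varrho^2$, and let $\partial$ denote differentiation in $(u,g)$. Let $\mathcal E(a,g)$ be the sum over clusters of $E_a$ evaluated at $y_i=g_i/a_i$. Let $\|g\|_a^2=\sum_ia_i^{-\gamma}\|g_i\|^2$. Then $\mathcal W_a=\mathcal E(a,\cdot)-\frac12\|\cdot\|_a^2$ is the sum of the cluster energies $W_a$. The operators $\operatorname{grad}$ and $\operatorname{Hess}$ refer to the norm $\|\cdot\|_a$.

**Lemma 1.** *$\mathcal E(a,g)\ge\kappa\|g\|^3$.*

*Proof.* For one cluster, the signed measure $\sigma=\sum_ia_i\delta_{y_i}-\delta_0$ has zero mass and zero first moment, and $6E_a(y)=\iint\|z-z'\|^3d\sigma\,d\sigma$. By scaling and rotation invariance, $\|z\|^3$ is a positive constant times

$$\int_{\mathbb R^{d-1}}\big(\cos(\xi^\top z)-1+\tfrac12(\xi^\top z)^2\big)\|\xi\|^{-d-2}\,d\xi.$$

Hence $E_a(y)$ is a positive constant times $\int|\hat\sigma(\xi)|^2\|\xi\|^{-d-2}d\xi$, which is positive for $y\ne0$. Homogeneity and compactness finish the proof. ∎

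**Lemma 2.** *We have $F=Q(u)+P(a,u,g)$, where $Q$ is a positive definite quadratic form and*

$$\partial_a^i\partial^jP=O(\varrho^{3-j})\quad(i+j\le2),\qquad\partial_g^j\big(P-\tfrac1{2\pi}\mathcal E\big)=O(\varepsilon\varrho^{2-j})\quad(j\le2).$$

*Proof.* Write $w_i=\alpha_i(v_l+z_i)$ with $z_i\perp v_l$. Then $\alpha_i=a_i+O(\|u\|)$ does not depend on $g$, and $z_i=g_i/a_i+O(\|u\|)$. Add the teacher neuron to its cluster as a member with $\alpha=-1$ and $z=0$. Then

$$F=\tfrac12\sum_{i,j}\alpha_i\alpha_jf(v_{l(i)}+z_i,\,v_{l(j)}+z_j).$$

For $l\ne l'$, the function $f(v_l+z,v_{l'}+z')$ is analytic near $z=z'=0$. For $l=l'$, put $b=1+z^\top z'$ and $q=(z-z')^\top\big((1+\|z\|^2)I-zz^\top\big)(z-z')$. Eq. (3) and the series of $\arctan$ give

$$f=\frac b2+\frac1{2\pi}\Big(\sqrt q-b\arctan\frac{\sqrt q}b\Big)=\frac b2+\frac1{6\pi}\big\|L(z,z')(z-z')\big\|^3,$$

where $L$ is an analytic matrix function with $L(0,0)=I$.

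Expand all the analytic terms in monomials of $z$ and $z'$. Their total is a series in products of two cluster moments $\sum_i\alpha_iz_i^{\beta}$. The moments of order $0$ and $1$ are coordinates of $u$, and the others are $O(\varrho^2)$. So the total is a quadratic form $Q(u)$ plus an analytic function of size $O(\varepsilon\varrho^2)$. The Taylor series of the latter in $(u,g)$ starts in degree three and has no cubic term in $g$ alone. It therefore satisfies both bounds with $\mathcal E$ omitted.

Each remaining term has the form $\frac1{12\pi}\alpha_i\alpha_j\|\Lambda_{ij}\|^3$. Here $\Lambda_{ij}$ equals $g_i/a_i-g_j/a_j$ plus an analytic function of size $O(\varepsilon)$, with $g/a$ read as $0$ for the teacher. The leading parts sum to $\mathcal E/2\pi$. Since $\|\cdot\|^3$ is $3$-homogeneous and has a Lipschitz Hessian, the chain rule gives both bounds.

The form $Q$ depends only on the teacher. Taking one neuron per cluster and applying dominated convergence in Eq. (1) gives

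$$Q(u)=\tfrac12\,\mathbb E\Big[\Big(\sum_l\mathbf 1[v_l^\top x>0]\,u_l^\top x\Big)^2\Big].$$

The gradient of the inner function jumps by $u_l$ across $v_l^\perp$, and these hyperplanes are distinct. Hence $Q(u)=0$ forces $u=0$. ∎

From now on we measure $u$ in the norm $\sqrt Q$. Write Eq. (2) as $(\dot a,\dot u,\dot g)=X=(X_a,X_u,X_g)$.

**Lemma 3.** *There is a matrix $A(a)$ with $\langle u,A(a)u\rangle\ge\kappa\|u\|^2$ such that*

$$X_a=O(\varepsilon\varrho),\qquad X_u=-A(a)u+O(\varrho^2),\qquad X_g=-\tfrac1{2\pi}\operatorname{grad}\mathcal E+O(\varepsilon\varrho),$$

$$\partial_aX=O(\varepsilon),\qquad\partial_uX_u=-A(a)+O(\varrho),\qquad\partial_gX_g=-\tfrac1{2\pi}\operatorname{Hess}\mathcal E+O(\varepsilon).$$

*All other blocks of the Jacobian of $X$ are $O(\varrho)$.*

*Proof.* Eq. (2) is the gradient flow of $F$ for an analytic metric. At $\varrho=0$ this metric is $\sum_ia_i^{-\gamma}\,\delta w_i^\top(I+\gamma v_lv_l^\top)^{-1}\delta w_i$. The $a$-directions are orthogonal to the $g$-directions because $g_i\perp v_l$. Both are orthogonal to the $u$-directions, because $u_l$ is distributed in proportion to $a_i^\gamma$ while $\delta a$ and $\delta g$ sum to zero on each cluster. On the $g$-directions the metric is $\|\cdot\|_a^2$.

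So $X=-G\nabla F$, where $G=G^0(a)+O(\varrho)$ is analytic and $G^0$ is block diagonal and positive definite. Set $A=G^0_{uu}\nabla^2Q$. By Lemma 2 we have $\nabla F=O(\varepsilon)$, $\nabla_aF=O(\varrho^3)$ and $\partial_a\nabla F=O(\varrho^2)$. Apart from the term $\nabla^2Q$, all of $\nabla^2F$ is $O(\varrho)$. Substitute these estimates and the second bound of Lemma 2 into $X=-G\nabla F$ and $DX=-G\nabla^2F-(DG)\nabla F$. ∎

### A.2 Proof of Thm. 1, Parts 1 and 2

Lemmas 1 and 2 give $F\asymp\|u\|^2+\|g\|^3$. By Euler's identity, $\|\nabla_g\mathcal E\|\ge\kappa\|g\|^2$. Hence

$$\|u\|\le C\|\nabla F\|+C\varrho^2,\qquad\|g\|^2\le C\|\nabla F\|+C\varepsilon\varrho.$$

For small $\varrho$ it follows that $\|\nabla F\|\ge\kappa\varepsilon\ge\kappa F^{2/3}$; for $k=1$ an inequality of this form appears in [13]. As in Łojasiewicz's argument [10], while $F>0$ we get

$$\|\dot w\|\le-C\tfrac d{dt}F^{1/3},\qquad\tfrac d{dt}F^{-1/3}\ge\kappa.$$

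So the trajectory has length at most $CF(w(0))^{1/3}$, and $F\to0$. This proves part 1.

Now suppose that at some time $T\ge1$ the trajectory is close to the minimum, with $\|g(T)\|\le K/T$ and $\|u(T)\|\le K/T^2$. Every convergent trajectory satisfies this for some $K$ and $T$. The constants below depend on $K$ but not on $T$.

For $t\ge T$ we have $F\le Ct^{-3}$, and hence $\varrho\le C/t$. Lemma 3 gives $\frac d{dt}\|u\|\le-\kappa\|u\|+Ct^{-2}$, so $\|u\|\le Ct^{-2}$. Then $\dot a=O(t^{-3})$, so $\|a-a_\infty\|\le Ct^{-2}$, where $a_\infty$ denotes the limiting masses.

Put $\zeta=tg/2\pi$, and let a prime denote $d/d\log t$. Lemma 3 and homogeneity give

$$\zeta'=-\operatorname{grad}\mathcal W_{a_\infty}(\zeta)+O(1/t).\tag{5}$$

Let $\tau=1/t$ and $\Phi(\zeta,\tau)=\mathcal W_{a_\infty}(\zeta)+M\tau^2$. For $M$ large enough, depending on $K$,

$$\Phi'\le-\tfrac12\big(\|\operatorname{grad}\mathcal W_{a_\infty}\|_{a_\infty}^2+\tau^2\big)\le-\kappa\,\|\nabla\Phi\|\,\|(\zeta',\tau')\|.\tag{6}$$

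Since $\zeta$ is bounded, $\Phi$ decreases strictly to a finite limit $\Phi_\infty$.

We use the Łojasiewicz inequality in the following form [4]. For a $C^1$ semialgebraic function $\Phi$, a bounded set and a number $\Phi_\infty$, there is $\vartheta<1$ such that $\|\nabla\Phi\|\ge\kappa(\Phi-\Phi_\infty)^\vartheta$ on that set whenever $\Phi-\Phi_\infty$ is positive and small.

With Eq. (6), this gives $\|\zeta'\|\le-C\big((\Phi-\Phi_\infty)^{1-\vartheta}\big)'$ for large $t$. So $\zeta$ has a limit $\zeta_\infty$, which is critical by Eq. (5). Since $\bar w_i-v_l=g_i/a_i+O(t^{-2})$, the profile exists and $y_i=\zeta_{\infty,i}/a_{\infty,i}$.

Finally, Lemma 2 gives $t^3F\to4\pi^2\mathcal E(a_\infty,\zeta_\infty)$. At a critical point, Euler's identity gives $3\mathcal E=\|\zeta_\infty\|^2_{a_\infty}$. This proves part 2. ∎

### A.3 Proof of Thm. 1, Part 3

Fix a partition, masses $a^*$, and an unstable critical point $\zeta^*$ of $\mathcal W_{a^*}$. Let $H=\operatorname{Hess}\mathcal W_{a^*}(\zeta^*)$. Let $\Pi\ne0$ be the projection onto its negative eigenspaces, and choose $\nu>0$ such that $H\preceq-\nu I$ on them. We measure $\zeta$ in $\|\cdot\|_{a^*}$.

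Consider a trajectory whose limit $(a_\infty,\zeta_\infty)$ is at distance less than $\eta$ from $(a^*,\zeta^*)$. For some integer $T$ it satisfies

$$\|a-a^*\|\le\eta,\qquad\|\zeta-\zeta^*\|\le\eta,\qquad\|u\|\le K/t^2\qquad\text{for all }t\ge T.\tag{7}$$

Here one $K$ serves all such trajectories and all small $\eta$, because eventually $\frac d{dt}\|u\|\le-\kappa\|u\|+C\|g\|^2$. We show that, for small $\eta$ and all large $T$, the time-$T$ states of trajectories satisfying Eq. (7) form a null set.

Take two such trajectories. Let $b$, $U$ and $Y$ be the differences of their values of $a$, $tu$ and $\zeta$. At each time, Eq. (7) defines a convex set on which $\varrho=O(1/t)$ and $\varepsilon=O(t^{-2})$. Averaging the Jacobian of Lemma 3 over the segment between the two states gives

$$\begin{aligned}\|b'\|&\le Ct^{-1}\big(\|b\|+\|U\|+\|Y\|\big),\\ \langle U,U'\rangle&\le-\kappa t\|U\|^2+C\|U\|\big(\|b\|+\|U\|+\|Y\|\big),\\ \|Y'+HY\|&\le C(\eta+t^{-1})\|Y\|+C\big(\|b\|+\|U\|\big).\end{aligned}$$

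For $N\ge1$, put $Z=\|\Pi Y\|$ and

$$J=Z^2-\|Y-\Pi Y\|^2-N^2\big(\|b\|^2+\|U\|^2\big).$$

When $J\ge0$, we have $\|Y\|\le\sqrt2Z$ and $\|b\|,\|U\|\le Z/N$. Using $\kappa t\|U\|^2-C\|U\|Z\ge-C'Z^2/t$, we obtain

$$\tfrac12J'\ge\Big(\nu-C\big(\eta+N^{-1}+N^2t^{-1}\big)\Big)Z^2.$$

Choose $N$ large, $\eta$ small, and then $T$ large. Then $J'\ge\nu J$ whenever $J\ge0$. Since $Y$ is bounded, $J$ cannot be positive at time $T$.

The inequality $J\le0$ says that the states in question lie on a Lipschitz graph, on which $\Pi\zeta$ is a function of the other coordinates. Such a graph is null. Its preimage under the time-$T$ flow, a $C^1$ diffeomorphism onto its image, is null too.

There are finitely many partitions, and countably many of the resulting open balls cover all unstable pairs $(a^*,\zeta^*)$. A countable union over these balls and over $T$ finishes the proof. ∎

## B Proof of Proposition 1

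Let $S$ index the nonzero points. The zero configuration is unstable and $y$ is centered, so $p=|S|\ge2$.

Points at the origin contribute nothing to $W$. Put $a_S=\sum_{i\in S}a_i$. On configurations supported on $S$, the function $W$ is $a_S^2$ times the same energy with masses $a_i/a_S$ and parameter $\lambda/a_S$. Stability passes to this restriction. **In B.1–B.3 we make this reduction**, so there are $p$ points, all nonzero, with masses summing to $1$.

Write $r_i=\|y_i\|$, $r_{ij}=\|y_i-y_j\|$ and $D_{ij}=r_{ij}^2$. For centered configurations,

$$r_i^2=\ell_i(D):=\sum_ja_jD_{ij}-\sum_{j<h}a_ja_hD_{jh}.$$

Therefore

$$W=\frac13\sum_{i<j}a_ia_jD_{ij}^{3/2}-\frac13\sum_ia_i\ell_i(D)^{3/2}-\frac\lambda2\sum_{i<j}a_ia_jD_{ij}.\tag{8}$$

Differentiating gives

$$\frac{\partial W}{\partial D_{ij}}=\tfrac12a_ia_j\omega_{ij},\qquad\omega_{ij}:=r_{ij}-r_i-r_j+c,\qquad c:=\sum_ia_ir_i-\lambda.$$

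Moving one point and recentering shows that criticality implies

$$\sum_{j\ne i}a_j\omega_{ij}(y_i-y_j)=0\quad\text{for all }i.\tag{9}$$

Dilating the configuration gives $\sum_{i<j}a_ia_j\omega_{ij}r_{ij}^2=0$. The triangle inequality gives $\omega_{ij}\le c$, so $c\ge0$.

### B.1 The Spheres Are Tangent

Suppose a unit vector $e$ is orthogonal to all the points. Moving $y_i$ by $\epsilon e$ and recentering adds $\epsilon^2$ to each $D_{ij}$ with $j\neq i$. Stability therefore gives

$$\mu_i:=\sum_{j\ne i}a_j\omega_{ij}\ge0.$$

The inner product of Eq. (9) with $2y_i$ is

$$\sum_{j\ne i}a_j\omega_{ij}(r_{ij}^2-r_j^2)=-r_i^2\mu_i.\tag{10}$$

We first show that $r_i>c$. By centering, $\sum_{j\ne i}a_j(r_{ij}^2-r_j^2)=(1+a_i)r_i^2>0$. In particular, $r_{ij}\ne r_j$ for some $j\neq i$. Substituting $\omega_{ij}=(r_{ij}-r_j)+(c-r_i)$ into Eq. (10) gives

$$\sum_{j\ne i}a_j(r_{ij}-r_j)^2(r_{ij}+r_j)+(c-r_i)(1+a_i)r_i^2\le0.$$

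The sum is positive, so $r_i>c$.

Now put $L_{ij}=r_i+r_j-c>0$. Then

$$r_{ij}^2-r_j^2=\omega_{ij}(r_{ij}+L_{ij})+(r_i-c)^2+2(r_i-c)r_j,$$

and Eq. (10) becomes

$$\sum_{j\ne i}a_j\omega_{ij}^2(r_{ij}+L_{ij})+(2r_i-c)^2\mu_i=2(r_i-c)\sum_{j\ne i}a_j\omega_{ij}(r_i-r_j).$$

Multiply by $a_i/(r_i-c)>0$ and sum over $i$. The right side cancels by antisymmetry, and every term on the left is nonnegative. Hence all $\omega_{ij}$ vanish, which is Eq. (4).

Put $\rho_i=r_i-c/2>0$, so that $r_{ij}=\rho_i+\rho_j$. The Gram matrix is then

$$y_i^\top y_j=2\rho_i^2\,\mathbf 1[i=j]+\tfrac12c^2-(r_i-c)(r_j-c).\tag{11}$$

This is a positive definite matrix minus a matrix of rank one, so its rank is at least $p-1$. The origin lies in the affine hull of the points, so they are affinely independent.

### B.2 There Are at Most Five Points

At an affinely independent configuration, the map $y\mapsto D$ is a submersion. The gradient of Eq. (8) in $D$ vanishes by B.1. So stability is equivalent to positive semidefiniteness of the Hessian in $D$, which is

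$$\frac14\Big(\sum_{i<j}\frac{a_ia_j}{r_{ij}}\Delta_{ij}^2-\sum_i\frac{a_i}{r_i}\ell_i(\Delta)^2\Big).$$

This says that $\ell$ has operator norm at most $1$ between the two displayed weighted norms. We pass to the adjoint. For $\phi\in\mathbb R^p$, write $\phi_i=\xi_i+\tau$ with $\sum_ia_i\xi_i=0$. Then

$$\sum_ia_i\phi_i\ell_i(\Delta)=\sum_{i<j}a_ia_j\Delta_{ij}(\xi_i+\xi_j+\tau).$$

So the Hessian is positive semidefinite, or positive definite, exactly when the following form is:

$$\sum_ia_ir_i\phi_i^2-\sum_{i<j}a_ia_jr_{ij}(\xi_i+\xi_j+\tau)^2.$$

Since $r_{ij}=\rho_i+\rho_j$ and $\sum_ia_i\rho_i=\lambda+c/2$, the second sum equals

$$\sum_ia_i\rho_i\phi_i^2+\Big(\lambda+\frac c2\Big)\sum_ia_i\xi_i^2-\sum_ia_i^2\rho_i(2\xi_i+\tau)^2.$$

Put $b_i=2a_i\rho_i/\lambda$ and $h=c/\lambda$. The form, divided by $\lambda$, is

$$\frac h2\tau^2+\frac12\sum_ia_ib_i(2\xi_i+\tau)^2-\sum_ia_i\xi_i^2.\tag{12}$$

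Next, multiply Eq. (11) by $a_j$ and sum over $j$. This gives $2a_i\rho_i^2+c^2/2-\lambda(\rho_i-c/2)=0$, which is the first identity below. The second restates the value of $\sum_ia_i\rho_i$, and the third follows from the first two:

$$b_i(1-b_i)=a_ih(1+h),\qquad\sum_ib_i=2+h,\qquad\sum_ib_i^2=2-h^2.\tag{13}$$

Suppose $p\ge3$. Then $c>0$, since otherwise Eq. (4) would put the origin on every edge of the simplex. So $0<b_i<1$.

In Eq. (12) take $\tau=0$, $\xi_i=1/a_i$, $\xi_j=-1/a_j$, and all other entries zero. By Eq. (13), this yields

$$\frac{2b_i-1}{b_i(1-b_i)}+\frac{2b_j-1}{b_j(1-b_j)}\ge0.$$

The function $b\mapsto\frac1{1-b}-\frac1b$ is increasing, and it is odd about $b=1/2$. Hence

$$b_i+b_j\ge1\quad\text{for all }i\ne j.$$

Averaging over pairs gives $\sum_ib_i\ge p/2$, and then $\sum_ib_i^2\ge p/4$ by Cauchy-Schwarz. If $p\ge6$, Eq. (13) gives both $h\ge1$ and $2-h^2\ge3/2$, a contradiction. So $p\le5$.

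Finally, suppose the masses are equal. For $p=2$ the configuration is regular by centering. For $p\ge3$, Eq. (13) shows that any two of the $b_i$ are equal or sum to $1$. If some $b_i$, say $b_1$, were less than $1/2$, all the others would equal $1-b_1$. Then $\tau=0$ and $\xi=(2,-1,-1,0,\dots)$ would make Eq. (12) negative.

So all $b_i$ are equal, and the simplex is regular. Its radius $R$ satisfies $s_pR=2R-c=R+\lambda$. Undoing the reduction replaces $\lambda$ by $\lambda m/p$ and gives $R=\lambda mR_p$. This proves part 1.

### B.3 A Bound in Every Dimension

Let all masses equal $a=1/p$. We no longer assume that there is an unused dimension.

Fix $i$, and scale $y$ and $\lambda$ together so that $r_i=1$. For $j\ne i$ put $\psi_j(s)=\frac13\|sy_i-y_j\|^3$. Replace $y_i$ by $(1+\epsilon)y_i$ and recenter. Up to a constant, $W/a$ becomes

$$\sum_{j\ne i}\big(a\psi_j(1+\epsilon)-\psi_j(a\epsilon)\big)-\tfrac13\big(1+(1-a)\epsilon\big)^3-\lambda\epsilon-\tfrac\lambda2(1-a)\epsilon^2.$$

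At $\epsilon=0$, the first derivative vanishes and the second is nonnegative. Subtract the first from the second and divide by $a$. With $\varphi_{ij}=1-\psi_j''(1)+\psi_j'(1)-\psi_j'(0)$, the result is

$$\sum_{j\ne i}\varphi_{ij}\le2(1-a)+\lambda-a\sum_{j\ne i}\psi_j''(0)\le2-a-c\le2.\tag{14}$$

Here we used $\psi_j''(0)\ge r_j$ and $c\geq0$.

Let $\chi(s)$ be the cosine of the angle between $y_i$ and $sy_i-y_j$. Then $\psi_j'''=3\chi-\chi^3$ almost everywhere, and integration by parts gives

$$\varphi_{ij}=\int_0^1s\,(2-3\chi+\chi^3)\,ds\ge0.$$

The integrand decreases in $\chi$, and $\chi$ does not increase when $y_j$ is lengthened. So if $r_j\ge r_i$, then $\varphi_{ij}$ is at least its value at $r_j=r_i$. Direct substitution shows that this value is

$$\varphi(q)=\tfrac14(2-\sqrt q)(4-q),\qquad q=\|\bar y_i-\bar y_j\|^2.$$

The function $\varphi$ is convex and decreasing on $[0,4]$. The average of $q$ over all pairs is at most $s_p^2$, because $\|\sum_i\bar y_i\|^2\ge0$.

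Sum Eq. (14) over $i$, keep one ordering of each pair with $r_j\ge r_i$, and apply Jensen's inequality. This gives $\binom p2\varphi(s_p^2)\le2p$, that is,

$$(p-2)(2-s_p)\le8.$$

The left side increases with $p$, and at $p=17$ it exceeds $15\cdot0.54>8$. This proves part 2.

### B.4 Three, Four and Five Points Give Local Minima

First keep the points outside $S$ at the origin. For the regular simplex, every $b_i$ equals $b=s_pR_p$, and Eq. (12) becomes

$$\tfrac12(h+b)\tau^2+(2b-1)\sum_ia_i\xi_i^2.$$

For $p=3,4,5$ we have $h>0$, and $b$ exceeds $0.78$, $0.64$ and $0.54$ respectively. So the form is positive definite. The gradient in $D$ vanishes, so the simplex is a strict local minimum as a function of its distances.

Now let $y$ be any nearby centered configuration of all $m$ points, and put $\epsilon=\max_{j\notin S}\|y_j\|$. The mean $\beta$ of the points in $S$ is $O(\epsilon)$. Let $y'_i=y_i-\beta$ for $i\in S$, and $y'_j=0$ otherwise. Split the measure of Lemma 1 as $\sigma=\sigma_1+\sigma_2$, where

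$$\sigma_1=\frac1m\sum_{i\in S}(\delta_{y_i}-\delta_\beta),\qquad\sigma_2=\frac pm\delta_\beta+\frac1m\sum_{j\notin S}\delta_{y_j}-\delta_0.$$

With $\Psi(z)=\frac1{3m}\sum_{i\in S}\|z-y_i\|^3$, we obtain

$$W(y)=W(y')+\int\Big(\Psi(z)-\frac\lambda2\|z\|^2\Big)d\sigma_2(z)+O(\epsilon^3).$$

The measure $\sigma_2$ annihilates affine functions, and its only negative atom is at the origin. Moreover, $\nabla^2\Psi(0)\succeq\frac1m\sum_{i\in S}\|y_i\|\,I$. This coefficient is close to $\lambda/(s_p-1)$, which exceeds $\lambda$. Taylor expansion at the origin therefore gives $W(y)\ge W(y')+\kappa\epsilon^2$ for small $\epsilon$. This proves part 3. ∎

## C Proofs of the Theorems in Sec. 4

### C.1 Proof of Thm. 2 and Thm. 3

A centered configuration with $p$ nonzero points spans at most $p-1$ dimensions. The first assertion of Thm. 2 thus follows from Thm. 1 and part 1 of Proposition 1.

For Thm. 3, part 2 of the proposition gives $p\le\min\{m,16\}\le d-1$ at equal masses. So part 1 applies, and every stable configuration at equal masses is a $p$-simplex configuration of radius $R_p$ with $2\le p\le5$.

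The set of pairs $(a,y)$ with $y$ stable for $W_a$ is closed. It is bounded for $a$ near the equal masses, by Lemma 1 and the identity $3E_a(y)=\sum_ia_i^2\|y_i\|^2$. By compactness, for masses close enough to equal, every stable configuration is as close as we wish to one of these simplex configurations. Thm. 1 now gives the claims about the profile and the loss.

It remains to realize $p_l\in\{3,4,5\}$, for either value of $\gamma$. Let $a^*$ be the balanced masses. Let $\mathcal O$ be the product of the orthogonal orbits of the chosen simplex configurations, written in the variable $\zeta$, and let $\mathcal W^*$ be the value of $\mathcal W_{a^*}$ on it. By part 3 of the proposition, $\mathcal O$ has arbitrarily small compact neighborhoods $\mathcal N$ such that $\mathcal W_{a^*}\ge\mathcal W^*+3\delta$ on $\partial\mathcal N$ for some $\delta>0$.

Start the flow at a large time $T$ in the nonempty open set

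$$\|a-a^*\|<T^{-2},\qquad\|u\|<T^{-2},\qquad\zeta\in\operatorname{int}\mathcal N,\qquad\mathcal W_{a^*}(\zeta)<\mathcal W^*+\delta.$$

The constants of A.2 do not depend on $T$. Hence $\Phi=\mathcal W_{a^*}+O(T^{-2})$ on $\mathcal N$ for all $t\ge T$. Since $\Phi$ decreases, $\zeta$ never reaches $\partial\mathcal N$, and so $\zeta_\infty\in\mathcal N$. The starting set shrinks to the balanced minimum as $T\to\infty$, and a shift of time does not change the profile. This completes the proof of Thm. 3.

For $\gamma=1$, almost every such profile also satisfies part 1 of the proposition. By Eq. (4), its constant $c$ is close to the positive constant of the regular simplex. The points outside the simplex have norm less than $c$ when $\mathcal N$ is small, so they are exactly zero. This completes the proof of Thm. 2. ∎

### C.2 Proof of Thm. 4

We use the alignment and growth phases identified in [13]; the limit $\sigma\to0$ allows a short argument. Write $v=v_1$. By Eq. (3),

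$$\dot w_i=\Gamma(w_i,v)-\sum_j\Gamma(w_i,w_j),\qquad\Gamma(w,w')=\frac{w'}2+\frac{\|w'\|}{2\pi}\big(\sin\theta\,\bar w-\theta\,\bar w'\big).$$

The last term of $\Gamma$ is $O(\|w'\|\theta^2)$. Put $w_i(0)=\sigma z_i(0)$. Almost surely, no $z_i(0)$ is a multiple of $v$.

*Alignment.* As $\sigma\to0$, the function $w_i(\sigma s)/\sigma$ converges on bounded intervals to the solution of $dz/ds=\Gamma(z,v)$. If $\theta$ is the angle between $z$ and $v$, then

$$\frac{d\|z\|}{ds}=\frac{\sin\theta+(\pi-\theta)\cos\theta}{2\pi}\in\big(0,\tfrac12\big],\qquad\frac{d\theta}{ds}=-\frac{(\pi-\theta)\sin\theta}{2\pi\|z\|}.$$

Since $\int ds/\|z\|=\infty$, we get $\theta\to0$, and hence $z(s)/s\to v/2$.

Let $\beta(t)=(1-e^{-nt/2})/n$, $e_i=w_i-\beta v$ and $\chi=\|(e_1,\dots,e_n)\|/\beta$. Given $\delta>0$, choose $s$ large. Then $\chi(t_0)\le\delta$ at $t_0=\sigma s$ for all small $\sigma$.

*Growth.* While $\chi\le1/2$, all angles are $O(\chi)$, so

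$$\dot e_i=-\tfrac12\sum_je_j+O(\chi^2).$$

The linear part does not increase $\|e\|$. On a fixed interval $[t_0,T]$, the function $\beta$ increases and satisfies $\beta(t)\ge t/C_T$. Therefore

$$\chi(t)\le\delta+C_T'\sup_{[t_0,t]}\chi^2.$$

For small $\delta$, continuity gives $\chi\le2\delta$ throughout $[t_0,T]$.

Taking $T$ large and then $\delta$ small puts $w(T)$ in the neighborhood $\mathcal U$ of Thm. 3. Almost surely this holds for all small $\sigma$, so its probability tends to $1$. For each $\sigma$, the exceptional set of Thm. 1 has probability zero. The argument of C.1 applies to every trajectory that enters $\mathcal U$ and has a stable profile, which proves the theorem. ∎
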